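# THE COMPLEXITY OF STABLE PATHS IN INPUT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

*Summary.* In input optimization the data of a program are changed along stable paths, on which the feasible set moves continuously. For semialgebraic models, convex or not, we split the feasible inputs into singly exponentially many regions of stability. With these we decide in polynomial space whether a given input, or a value below a given level, can be reached. Both questions are PSPACE-complete already for linear models with two inputs. If the path must follow the regions $M$, $V$ or $Z$ from the literature, the best reachable value is not computable. This happens for one fixed bi-convex model, with an unbounded set of inputs, which is stable at every input.

*Keywords:* Input optimization, region of stability, stable path, point-to-set mapping, semialgebraic set, PSPACE-completeness, undecidability.

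## 1. INTRODUCTION

We study the model

$$(P,\theta)\qquad \operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le 0,\quad i\in\mathscr P=\{1,\dots,m\},\quad \theta\in I,$$

with continuous functions $f^i:R^n\times R^p\to R$ and a set of inputs $I\subset R^p$. It is *convex* if $I$ and all $f^i(\cdot,\theta)$ are convex, and *bi-convex* if all $f^i(x,\cdot)$ are convex as well. It is *linear* if $I$ is a polyhedron and every $f^i$ is affine in $x$ and in $\theta$ separately, with rational data. We write $F(\theta)$ for the feasible set, $\tilde f(\theta)$ for the infimum of $f^0(\cdot,\theta)$ over it, and

$$D=\{\theta\in I: F(\theta)\ne\emptyset\}.$$

All distances are measured in the maximum norm.

As in Huang and Zlobec [13], a *region of stability* at $\theta^*$ is a set relative to which $F$ is lower semicontinuous at $\theta^*$. For a convex model with a nonempty bounded set of optimal solutions at $\theta^*$, the optimal value is then continuous at $\theta^*$ relative to that set. The purpose of these regions is to improve a given input without a jump in the output [13, 21, 22].

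**1.1. Definition.** *A stable path is a continuous function $\sigma:[0,1]\to D$ such that $t\mapsto F(\sigma(t))$ is lower semicontinuous at every $t$. The stable component of $\theta^0\in D$ consists of the inputs joined to $\theta^0$ by stable paths. The infimum of $\tilde f$ over this component is the best value reachable from $\theta^0$.* ■

The mapping $F$ is closed, so it is continuous along a stable path. The two basic questions of input optimization are the following, for rational $\theta^0,\theta^1\in D$ and rational $\gamma$.

- **REACH.** Is there a stable path from $\theta^0$ to $\theta^1$?
- **IMPROVE.** Is there a stable path from $\theta^0$ to some $\theta$ with $\tilde f(\theta)<\gamma$?

The literature approaches them through explicit regions. Put

$$\mathscr P^=(\theta)=\{i\in\mathscr P: f^i(\cdot,\theta)=0\text{ on }F(\theta)\},\qquad F^=(\theta)=\{x: f^i(x,\theta)=0,\ i\in\mathscr P^=(\theta)\},$$

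$$R_4(\theta^*)=\{\theta\in I: f^i(\cdot,\theta)\le0\text{ on }F(\theta^*),\ i\in\mathscr P^=(\theta^*)\setminus\mathscr P^=(\theta)\}.$$

For convex models, three regions that need no further hypothesis are

$$M(\theta^*)=\{\theta\in I:F(\theta^*)\subset F(\theta)\},$$
$$V(\theta^*)=\{\theta:F^=(\theta^*)\subset F^=(\theta)\}\cap R_4(\theta^*),$$
$$Z(\theta^*)=\{\theta:F(\theta^*)\subset F^=(\theta)\}\cap R_4(\theta^*).$$

The last was introduced in [13] and contains the other two. That paper also points out that the optimal input depends on the initial one. Local sufficient conditions do not describe this dependence.

We describe it for *semialgebraic* models. In these, the set $\{(\theta,x):\theta\in I,\ x\in F(\theta)\}$ and the graph of $f^0$ are given by Boolean combinations of polynomial inequalities with integer coefficients. The *size* $N$ is the length of this description, with exponents in unary, together with $\theta^0,\theta^1,\gamma$. All examples in [13] are semialgebraic.

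Some qualitative facts are known. Hardt's theorem [11] gives a finite partition on whose parts $F$ is lower semicontinuous; see also Daniilidis and Pang [10]. The standard bounds for Hardt's partition are doubly exponential, although Basu and Vorobjov [5] have a singly exponential bound for the homotopy types of the fibres. Finiteness of the number of stable components can be derived from Walsberg's work on definable metric spaces [19].

For ordinary paths in semialgebraic sets of unbounded dimension, connectivity is PSPACE-complete [9, 17]. This gives no algorithm for stable paths, because stability restricts how a point is approached. For complexity questions on linear programs with a parameter in the matrix, see [8].

In Section 2 we construct a singly exponential partition into regions of stability for every semialgebraic model. In Section 3 we use it to determine the stable components and to solve both problems in polynomial space. Section 4 proves PSPACE-completeness for linear models with two inputs, and coNP-completeness of REACH for linear models with one input and bounded variables. Section 5 shows that confining the path to $M$, $V$ or $Z$ makes IMPROVE undecidable. The results are compared in Section 6.

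## 2. A PARTITION INTO REGIONS OF STABILITY

We use elementary properties of semialgebraic sets [4] and two published results.

**(A)** For a formula of length $\ell$ in $k$ variables, each of the following tasks can be done in time $\ell^{k^{O(1)}}$, and also in work space $(k\log\ell)^{O(1)}$:

- eliminating a bounded number of quantifier blocks [18];
- listing the sign vectors attained by its polynomials [18];
- finding quantifier-free formulas for the connected components of the set defined by a quantifier-free formula [12].

The same bounds hold for determinants of polynomial matrices [6]. The sources bound parallel time, which bounds work space [7]. For the sequential bounds see also [4]. A bounded number of these steps can be composed within bounds of the same form, since intermediate results can be recomputed instead of stored.

**(B)** (Collins; see [4, Theorem 5.16].) Let $\mathscr F$ be a finite family of polynomials in $(w,r)\in R^k\times R$. Let $\operatorname{Elim}(\mathscr F)$ consist of their coefficients with respect to $r$ and of the principal subresultant coefficients of their truncations, taken in pairs and each with its derivative. Suppose that the members of $\operatorname{Elim}(\mathscr F)$ have constant signs on a connected semialgebraic set $U\subset R^k$. Then the graphs of finitely many continuous functions $\xi_1<\dots<\xi_l$ cut $U\times R$ into graphs and bands, on each of which the members of $\mathscr F$ have constant signs.

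Eliminating the decision variables one at a time by (B) would give a doubly exponential bound. We apply (B) only once, to the distance function.

**2.1. Theorem.** *For a semialgebraic model of size $N$, the set $D$ is a disjoint union of at most $N^{(n+p)^{O(1)}}$ connected semialgebraic sets, each of which is a region of stability at every one of its points. Formulas for these sets can be found in time $N^{(n+p)^{O(1)}}$, and also in work space polynomial in $N$.*

Proof. Let $\delta(\theta,x)=\operatorname{dist}(x,F(\theta))$ and

$$B=\{(\theta,x,r):\theta\in I,\ \|x-x'\|<r\text{ for some }x'\in F(\theta)\}. \tag{2.1}$$

The fibre of $B$ over $(\theta,x)$ is the interval $(\delta(\theta,x),\infty)$ if $\theta\in D$, and is empty otherwise. By (A), the set $B$ is defined by sign conditions on a family $\mathscr F$ of polynomials in $(\theta,x,r)$.

Regard each $E(\theta,x)$ in $\operatorname{Elim}(\mathscr F)$ as a polynomial in $x$, and let $\mathscr C$ be the family of all their coefficients. These are polynomials in $\theta$. Partition $R^p$ according to the signs of $\mathscr C$, and let $C$ be a connected component of one of the parts.

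Fix $\theta^*\in C$. Call $x$ *generic* if $E(\theta^*,x)\ne0$ for every $E\in\operatorname{Elim}(\mathscr F)$ such that $E(\theta^*,\cdot)$ is not the zero polynomial. Generic points are dense in $R^n$. The remaining polynomials $E$ vanish on all of $C\times R^n$, because their coefficients vanish at $\theta^*$ and hence on $C$. Thus, for generic $x$, there is a connected semialgebraic neighbourhood $U$ of $\theta^*$ in $C$ such that $\operatorname{Elim}(\mathscr F)$ has constant signs on $U\times\{x\}$.

By (B), the part of $B$ above $U\times\{x\}$ is a union of graphs and bands. So either $U\cap D=\emptyset$, or $U\subset D$ and $\delta(\cdot,x)$ coincides on $U$ with one of the continuous functions $\xi_j$. Since $C$ is connected, it is either disjoint from $D$ or contained in $D$.

In the second case $\delta(\cdot,x)$ is continuous at $\theta^*$, relative to $C$, for every generic $x$. All the functions $\delta(\theta,\cdot)$ have Lipschitz constant 1, so this holds for every $x$. Taking $x\in F(\theta^*)$ gives lower semicontinuity of $F$ at $\theta^*$ relative to $C$.

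The sets $C$ that meet $D$ form the required partition. They are obtained by a bounded number of steps from (A), in $O(n+p)$ variables, which gives the bounds. ■

We call these sets *cells*. Neither convexity nor a constraint qualification was used.

## 3. THE STABLE COMPONENTS

It remains to decide when a stable path can pass from one cell to another. For $\theta^*\in D$ and $\varepsilon>0$, let $U_\varepsilon(\theta^*)$ be the set of $\theta\in D$ such that

$$\|\theta-\theta^*\|<\varepsilon,\qquad \delta(\theta,x)<\varepsilon\ \text{ for all }x\in F(\theta^*)\text{ with }\|x\|<1/\varepsilon.$$

These sets shrink as $\varepsilon$ decreases. Functions with a common Lipschitz constant that converge pointwise on a bounded set converge uniformly on it. Hence $F$ is lower semicontinuous along a sequence $\theta^k\to\theta^*$ in $D$ if, and only if, the sequence eventually lies in every $U_\varepsilon(\theta^*)$.

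We say that there is a *link* from a cell $C$ to a cell $C'$ if

$$\text{for some }\theta^*\in C,\qquad C'\cap U_\varepsilon(\theta^*)\ne\emptyset\quad\text{for every }\varepsilon>0. \tag{3.1}$$

Let $\mathscr G$ be the undirected graph whose vertices are the cells and whose edges are the links.

**3.1. Lemma.** *Two inputs in $D$ are joined by a stable path if, and only if, their cells lie in the same component of $\mathscr G$. The path can then be chosen semialgebraic.*

Proof. Let $\sigma$ be stable and $t_0\in[0,1]$. If $\sigma$ visits a cell $C'$ at times arbitrarily close to $t_0$, then (3.1) holds with $\theta^*=\sigma(t_0)$. There are finitely many cells, so the component of $\mathscr G$ containing the cell of $\sigma(t)$ is locally constant in $t$. It is therefore constant.

Conversely, any two points of a cell are joined by a semialgebraic path inside it, and that path is stable by Theorem 2.1. Suppose that (3.1) holds. Semialgebraic choice gives a semialgebraic function $\varepsilon\mapsto\sigma(\varepsilon)\in C'\cap U_\varepsilon(\theta^*)$, which is continuous on some interval $(0,\varepsilon_0]$. Put $\sigma(0)=\theta^*$. The resulting path is stable at $0$ by the definition of $U_\varepsilon$, and elsewhere by Theorem 2.1. Reversals and finite concatenations of stable paths are stable. ■

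**3.2. Theorem.** *Let $(P,\theta)$ be a semialgebraic model of size $N$.*

(i) *It has at most $N^{(n+p)^{O(1)}}$ stable components, and each is semialgebraic.*

(ii) *As $\theta^0$ varies, the best reachable value takes at most that many values. Each is an algebraic number or $-\infty$.*

(iii) *REACH and IMPROVE can be decided in polynomial space. They can also be decided in time $N^{(n+p)^{O(1)}}$, which is polynomial for fixed $n+p$.*

Proof. By Lemma 3.1 the stable components are unions of cells. This proves (i). The cells are defined by formulas with integer coefficients, so the same is true of the infimum of $\tilde f$ over a component. This proves (ii).

Using (2.1), we can write (3.1) as a sentence with a bounded number of quantifier blocks in $O(n+p)$ variables. The same holds for the statements

$$\theta^0\in C,\qquad \theta^1\in C,\qquad f^0(x,\theta)<\gamma\ \text{ for some }\theta\in C,\ x\in F(\theta).$$

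By (A), the graph $\mathscr G$ and these marks on its vertices are computable within the bounds of Theorem 2.1. Both problems now ask whether two marked sets of vertices are connected. For a graph with $v$ vertices this can be decided in time polynomial in $v$, and by Savitch's theorem in work space $O(\log^2v)$ [16]. ■

**3.3. Remark.** The proofs use only that the graph of $F$ is semialgebraic. They therefore also cover paths along which the optimal value is required to be finite and continuous: replace $F(\theta)$ by $\{\tilde f(\theta)\}$.

They also cover paths along which $F$ is lower semicontinuous only from the right. In that case keep the direction of each link, and add an arc from $C$ to $C'$ whenever $C'$ meets the closure of $C$. Curve selection realizes the new arcs by such paths. For the converse, suppose that a path leaves the cells accessible from that of $\theta^0$, and let $t_0$ be the infimum of the times at which it is outside them. The new arcs show that the cell of $\sigma(t_0)$ is accessible. The links from that cell then give a contradiction.

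## 4. LINEAR MODELS WITH ONE OR TWO INPUTS

We first show how to place complicated obstacles in the input space. The construction combines the tent-map expansion of the square (see Yarotsky [20]), the use of one product to enforce discrete behaviour (Matsui [14]), and Balas's formulation of a union of polytopes [2].

Let $p\in\{1,2\}$ and $\tau(t)=|2t-1|$, with iterates $\tau^j$. For an integer $L\ge1$ define the polytope

$$Y=\{(y_0,\dots,y_L)\in[0,1]^{L+1}: y_j\ge\tau(y_{j-1}),\ j=1,\dots,L\}.$$

The *orbit* of $\theta\in[0,1]^p$ is the point $y\in Y^p$ with components $y^\nu_j=\tau^j(\theta_\nu)$. A point $y\in Y^p$ is an *approximate orbit* of $\theta\in R^p$ if, for all $\nu$ and $j\ge1$,

$$|y_0^\nu-\theta_\nu|\le2^{1-L},\qquad y_j^\nu-\tau(y^\nu_{j-1})\le2^{j+1-L}.$$

Since $\tau$ has Lipschitz constant 2, induction then gives

$$|y_j^\nu-\tau^j(y_0^\nu)|\le j\,2^{j+1-L}. \tag{4.1}$$

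**4.1. Lemma.** *Let $I\subset R^p$ be a rational box, and let $P_1,\dots,P_q$ be cut out of $Y^p$ by rational linear inequalities. In time polynomial in $L$ and these data, one can construct the constraints of a linear model with $0\in F(\theta)\subset[0,1]^n$ for all $\theta$. Only $p+1$ constraints depend on $\theta$. The set $\Omega=\{\theta\in I:F(\theta)\ne\{0\}\}$ has the following properties.*

(i) *If the orbit of $\theta\in I\cap[0,1]^p$ lies in some $P_l$, then $\theta\in\Omega$.*

(ii) *If $\theta\in\Omega$, then some $P_l$ contains an approximate orbit of $\theta$.*

(iii) *A path in $I$ that ends outside $\Omega$ is stable if, and only if, it avoids $\Omega$.*

Proof. Define the affine functions

$$\pi(y)=(y_0^1,\dots,y_0^p),\qquad \Lambda(y)=\sum_\nu\sum_{j=1}^L4^{-j}(4y^\nu_{j-1}-1),$$

and put $\Psi(y,\theta)=\Lambda(y)-2\theta^T\pi(y)+\theta^T\theta$. Expanding $\tau(t)^2$ and telescoping gives

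$$\Psi(y,\theta)=\sum_\nu\Big\{(\theta_\nu-y_0^\nu)^2+\sum_{j=1}^L4^{-j}\big[(y_j^\nu)^2-\tau(y_{j-1}^\nu)^2\big]-4^{-L}(y_L^\nu)^2\Big\}. \tag{4.2}$$

Thus $\Psi(y,\theta)\le0$ when $y$ is the orbit of $\theta$. On $Y^p$ each square bracket is at least $(y_j^\nu-\tau(y^\nu_{j-1}))^2$, and the subtracted terms add up to at most $4^{1-L}$. Hence every $y\in Y^p$ with $\Psi(y,\theta)\le0$ is an approximate orbit of $\theta$.

Write $P_l=\{y:A_ly\le b_l\}$, including the bounds $0\le y\le1$. The decision variables are $x=(s_l,w_l)_{l\le q}$, with the fixed constraints

$$A_lw_l\le s_lb_l,\qquad s_l\ge0,\qquad s:=\sum_l s_l\le1.$$

If $s_l=0$, then $w_l=0$. Otherwise $w_l=s_ly_l$ with $y_l\in P_l$. The quantities $z=\sum s_l\pi(y_l)$ and $\lambda=\sum s_l\Lambda(y_l)$ are linear in $x$. Choose a rational simplex containing $I$, and for each of its $p+1$ vertices $\mu$ add the constraint

$$\lambda-\theta^Tz-\mu^T(z-s\theta)\le0. \tag{4.3}$$

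(i) Let the orbit $y$ of $\theta$ lie in $P_l$. Take $s_l=1$, $w_l=y$, and all other variables zero. Then $z=s\theta$, and the left side of (4.3) equals $\Psi(y,\theta)\le0$.

(ii) Let $0\ne x\in F(\theta)$, so that $s>0$. Since (4.3) is affine in $\mu$, it also holds for $\mu=\theta$. It then reads $\sum s_l\Psi(y_l,\theta)\le0$, so some $\Psi(y_l,\theta)$ is nonpositive.

(iii) All constraints except $s\le1$ are homogeneous in $x$. Hence $\theta\in\Omega$ exactly when $F(\theta)$ contains a point with $s=1$, and $\Omega$ is closed by compactness. If the path meets $\Omega$, lower semicontinuity fails at the last time it does so, because $F=\{0\}$ afterwards. If it avoids $\Omega$, then $F$ is constant along it. ■

We now arrange the obstacles into a maze. Representing Boolean formulas by planar mazes, through series and parallel connections, is a known device; see [3].

**4.2. Theorem.** *REACH and IMPROVE are PSPACE-complete for linear models with two inputs. This remains true when $I$ is a fixed rectangle, only three constraints depend on the input, every $F(\theta)$ is a nonempty polytope, and $\tilde f(\theta)=-\theta_1$.*

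Proof. Membership follows from Theorem 3.2. For hardness we reduce from the truth problem [16] for

$$\Phi=\forall\xi_1\exists\eta_1\cdots\forall\xi_k\exists\eta_k\ \varphi,\qquad k\ge1,$$

where $\varphi$ is a conjunction of clauses, none containing complementary literals. Apply Lemma 4.1 with $I=[-1,2]\times[0,1]$ and $L=5k+2$. Write $a_j=y_j^1$ and $b_j=y_j^2$, and use the following polytopes.

(a) For each $j=1,\dots,k$, impose $a_1,a_3,\dots,a_{2j-1}\ge\frac12$ and $b_{j-1}=\frac12$.

(b) For each clause, impose $a_1,a_3,\dots,a_{2k-1}\ge\frac12$ and one inequality for each literal. For $\xi_i$, $\neg\xi_i$, $\eta_i$, $\neg\eta_i$ it is, respectively, $a_{2i-2}\le\frac12$, $a_{2i-2}\ge\frac12$, $b_{i-1}\le\frac12$, $b_{i-1}\ge\frac12$.

Put $f^0=-\theta_1$, $\theta^0=(-1,0)$, $\theta^1=(2,0)$ and $\gamma=-\frac32$. Let $K$ be the set of $\theta\in[0,1]^2$ whose orbit lies in one of the polytopes. Then $K\subset\Omega$.

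*The set $\Omega$ is close to $K$.* Consider the grid of mesh $h=4^{-k}$, and put $\varepsilon=h/3$. For $j\le2k-1$, the sets $\{\tau^j\ge\frac12\}$ and $\{\tau^j\le\frac12\}$ are unions of closed grid intervals. In particular, $K$ is a union of closed faces of the grid.

Let $\theta\in\Omega$, and take an approximate orbit $y$ in one of the polytopes. Fix $\nu$ and put $t=y_0^\nu$. By (4.1) and the choice of $L$, we have $|t-\theta_\nu|\le\varepsilon$, and the numbers $\tau^j(t)$ satisfy the inequalities imposed on $y^\nu$ up to $\varepsilon$. Every linear piece of $\tau^j$ maps onto $[0,1]$ with absolute slope at least 1. So $t$ is within $\varepsilon$ of each of the corresponding unions of grid intervals.

If $t$ is farther than $\varepsilon$ from every grid point, it belongs to all these unions. Otherwise the nearest grid point belongs to all of them, because $2\varepsilon<h$. Applying this to both coordinates gives

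$$\operatorname{dist}(\theta,K)<h\qquad\text{for every }\theta\in\Omega. \tag{4.4}$$

*The shape of $K$.* Put $J_0=[0,\frac14]$, $J_1=[\frac34,1]$, $J'_0=[0,\frac12]$ and $J'_1=[\frac12,1]$. An assignment of $\xi_1,\eta_1,\dots,\xi_j,\eta_j$ determines a *box of level $j$*,

$$\{\theta\in[0,1]^2:\ \tau^{2i-2}(\theta_1)\in J_{\xi_i},\ \ \tau^{i-1}(\theta_2)\in J'_{\eta_i},\ \ i\le j\}.$$

By induction this is a rectangle which $(\tau^{2j},\tau^j)$ maps affinely onto the unit square.

The two outer quarters of a box of level $j-1$ are columns, indexed by $\xi_j$, with a strip between them. A horizontal segment cuts each column into two boxes of level $j$, indexed by $\eta_j$. The systems (a) describe these segments. The systems (b) describe the boxes of level $k$ whose assignments falsify $\varphi$.

The interior of the strip misses $K$. Indeed, the segments of lower levels lie at heights that are multiples of $2^{1-j}$. All other parts of $K$ satisfy $\tau^{2j-1}(\theta_1)\ge\frac12$, which fails in the strip.

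Call a box *true* if substituting its assignment into $\Phi$ leaves a true quantified formula, and *false* otherwise. We prove two claims by downward induction on the level.

*A false box contains a path in $K$ from its bottom to its top.* At level $k$ the whole box lies in $K$. At a lower level, some column consists of two false boxes. Join their paths along the segment between them.

*A true box contains a path along grid lines from its left side to its right side, avoiding $K$ and the top and bottom of the box.* At level $k$ take the horizontal midline, which meets no segment and no other box of that level. At a lower level, each column contains a true box. Extend their two paths horizontally to the vertical midline of the strip, and join them there.

Suppose that $\Phi$ is true. Extend the path across the unit square horizontally to the sides of $I$, and then vertically to $\theta^0$ and $\theta^1$. This path and $K$ are disjoint unions of closed grid faces, so their distance is at least $h$. By (4.4) the path avoids $\Omega$. It is therefore stable, and both answers are yes.

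Suppose that $\Phi$ is false. Then $K$ contains a path from the bottom of $I$ to its top. Every path from $\theta^0$ to an input with $\theta_1>\frac32$ meets it, and ends outside $\Omega$ by (4.4). By Lemma 4.1(iii) no such path is stable, and both answers are no. ■

For one input the complexity is lower, unless coNP = PSPACE.

**4.3. Theorem.** *For linear models with one input, whose constraints include constant upper and lower bounds on all variables, REACH is coNP-complete.*

Proof. *Hardness.* Take a formula in $k$ variables with three literals in each clause. Use Lemma 4.1 with $I=[-1,2]$, $L=4k+2$ and one polytope. Represent the $i$-th variable by $y_{4i-4}$ and its negation by $1-y_{4i-4}$. Require $y_{4i-3}\ge\frac78$ for all $i\le k$, and require the literals of each clause to have sum at least $\frac12$.

The map $\tau^4$ sends both $[0,\frac1{16}]$ and $[\frac{15}{16},1]$ onto $[0,1]$. So a satisfying assignment gives an orbit in the polytope, and $\Omega\ne\emptyset$. Conversely, an approximate orbit in the polytope has $\tau(y_{4i-4})\ge\frac34$. Each $y_{4i-4}$ is then within $\frac18$ of 0 or 1, and rounding satisfies every clause. Thus 2 is reachable from $-1$ exactly when the formula is unsatisfiable.

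*Membership.* Let $\theta^0<\theta^1$. If some stable path joins these inputs, the segment between them is itself stable. To obtain lower semicontinuity at a point $\alpha$ from the right, use the last time at which the path equals $\alpha$. From the left, use the first such time.

Write the constraints as $A(\theta)x\le b(\theta)$. Call a point of the segment *critical* if it is an endpoint, or a zero of a minor of $(A,b)$ that does not vanish identically. Between consecutive critical points the feasible bases do not change, so $F$ is empty or continuous there. Hence the segment fails to be stable exactly when, at some critical $\alpha$, either $F(\alpha)=\emptyset$ or

$$\operatorname{dist}(v,F(\alpha\pm\varepsilon))\not\to0\quad\text{as }\varepsilon\downarrow0$$

for a vertex $v$ of $F(\alpha)$ and a sign pointing into the segment. For small $\varepsilon$ this distance is $+\infty$ or a rational function of $\varepsilon$. The second alternative therefore says that

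$$A(\alpha\pm\varepsilon^2)x\le b(\alpha\pm\varepsilon^2),\qquad\|x-v\|\le\varepsilon$$

is inconsistent for all small $\varepsilon>0$.

A certificate consists of a polynomial and an isolating interval for $\alpha$, a basis for $v$ if needed, and a basis of the Farkas alternative of the inconsistent system. By Cramer's rule, checking it requires the signs of polynomially many integer polynomials in $(\alpha,\varepsilon)$, all computable in polynomial time. Each sign is that of the lowest coefficient in $\varepsilon$ not vanishing at $\alpha$. It is found in polynomial time by Sturm's method [4]. ■

**4.4. Example.** Exponentially many stable components do occur. In Lemma 4.1 take $I=[0,1]$, $L=2k+3$ and the single condition $y_k=0$. The odd multiples of $2^{-k}$ lie in $\Omega$. At an even multiple we have $\tau^k=1$, so every approximate orbit has $y_k\ge1-(k+1)2^{k+1-L}>0$. These $2^{k-1}+1$ inputs lie outside $\Omega$ and in different stable components. For $f^0=-\theta$, their best reachable values are all different. ■

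## 5. PATHS CONFINED TO THE REGIONS $M$, $V$ AND $Z$

An explicit region certifies a move away from the current input. To guide a whole path, it must be used at every moment.

**5.1. Definition.** *Let $S$ be one of $M,V,Z$. An $S$-path is a stable path $\sigma$ such that, for every $t<1$, we have $\sigma(t')\in S(\sigma(t))$ for all $t'>t$ sufficiently close to $t$.* ■

With this restriction no algorithm exists. We simulate a counter machine, as is customary for continuous reachability problems; see, e.g., [1]. The difficulty here is that the memory must be rewritten again and again while the feasible set is only allowed to grow.

**5.2. Theorem.** *There is a semialgebraic bi-convex model, with an unbounded polyhedron $I$, that has the following properties.*

(i) *Every $F(\theta)$, $\theta\in I$, is nonempty and compact, every path in $I$ is stable, $\tilde f$ is affine, and $M=V=Z$.*

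(ii) *No algorithm, given an integer input $\theta^0\in I$, distinguishes the case where some $M$-path from $\theta^0$ reaches the value 0 from the case where $\tilde f>1$ along all $M$-paths from $\theta^0$.*

Proof. *Registers.* A register is a vector $r=(u,a,b,c)$ with *content* $u\in R^3$, and with $a\ge1$, $b\ge1$, $c\in R$. It determines the polytope

$$Q(r)=\{(z,\xi,\eta)\in R^3\times R\times R:\ \|z-u\|\le a,\ |\xi|\le a,\ |\eta-c\xi|\le b\}.$$

The inclusion $Q(r)\subset Q(r')$ holds if, and only if,

$$a+\|u-u'\|\le a',\qquad b+a|c-c'|\le b'. \tag{5.1}$$

Put $\rho(r)=(a-2b^2)^2+(bc-1)^2$, and call $r$ *parked* if $\rho(r)=0$. For parked $r$ and $r'$, the second inequality in (5.1) becomes $2b|b'-b|\le b'(b'-b)$. This means that $b'=b$ or $b'\ge2b$. If $b'=b$, the first inequality forces $r'=r$. Two facts follow.

(α) A register that moves continuously and stays parked, with $Q(r)$ nondecreasing, is constant.

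(β) A parked register can be moved, with $Q(r)$ nondecreasing, to a parked register with any prescribed content $u'$.

For (β), choose $b'\ge2b$ with $2b'^2\ge a+\|u-u'\|$. First move $(b,c)$ along a segment to $(b',1/b')$. Then move $(u,a)$ along a segment to $(u',2b'^2)$. On each segment (5.1) holds from any point to any later one.

*The machine.* Fix a deterministic two-counter machine whose halting problem is undecidable [15], with halting state 0. A configuration is $u=(\kappa,n_1,n_2)$, where $\kappa=\kappa(u)$ is the number of a state. We allow real counters and read each test as a choice between $n_i=0$ and $n_i\ge1$. One step is then a partial map $T$, undefined in state 0. Let $\mathscr N$ be the set of configurations that never reach state 0.

Write $n_i\ge1$ as $n_i=1+v^2$. Every branch of every instruction becomes a system of equations. Multiplying the corresponding sums of squares, and including one factor for $u'=u$, gives a polynomial $e(u,u',v)\ge0$. It vanishes for some $v$ exactly when $u'=u$ or $u'=T(u)$. Hence

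$$e(u,u',v)=0\quad\text{implies}\quad(u\in\mathscr N\iff u'\in\mathscr N). \tag{5.2}$$

*The model.* The input is $\theta=(r_1,r_2,s,v,\omega)$, where $r_1,r_2$ are registers, $0\le s\le1$, $v\in R$ and $0\le\omega\le2$. Define

$$g_0=[s^2+\rho(r_1)]\,[(1-s)^2+\rho(r_2)]\,[\rho(r_1)+\rho(r_2)+e(u_1,u_2,v)],$$

$$g=(1-\omega)\,[\omega^2+g_0]\,[s^2+\rho(r_1)+\kappa(u_1)^2]=\sum_\alpha c_\alpha\theta^\alpha.$$

Introduce a decision variable $y_\alpha$ for each monomial $\theta^\alpha$ of degree at most $\deg g$. Impose $y_\beta=\theta_jy_\alpha$ whenever $\theta^\beta=\theta_j\theta^\alpha$ as monomials, together with

$$y_0\ge0,\qquad y_0^2\le\sum_\alpha c_\alpha y_\alpha.$$

The solution set is

$$H(\theta)=\{t\,(\theta^\alpha)_\alpha:\ 0\le t\le\max(0,g(\theta))\},$$

which equals $\{0\}$ exactly when $g(\theta)\le0$. Put

$$F(\theta)=Q(r_1)\times Q(r_2)\times H(\theta),\qquad f^0=2-\omega.$$

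This set is defined by inequalities $\phi\le0$ with $\phi$ convex in the decision variables and affine in $\theta$. We write each of them as $\max\{0,\phi\}\le0$. The model is then bi-convex, with $\mathscr P^=(\theta)=\mathscr P$ and $F^==F$, so that $M=V=Z$. Each factor of $F$ is the image of a fixed cube under an affine map depending continuously on $\theta$. This proves (i).

The $M$-paths are exactly the paths along which $F$ is nondecreasing. Indeed, on an $M$-path the set of times at which a given $x$ is feasible is closed, and it extends to the right of each of its points $t<1$. Also, $F$ is nondecreasing exactly when its three factors are.

Given an initial configuration $u^0$, let $\theta^0$ have $r_1=r_2=(u^0,2,1,1)$ and $s=v=\omega=0$.

*Suppose that the machine halts.* Let both registers be parked, with $s=0$ and $u_1=u$, $\kappa(u)\ne0$. Perform the following moves.

1. By (β), park $r_2$ with content $T(u)$, and adjust $v$ so that $e=0$.
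2. Raise $s$ to 1.
3. By (β), park $r_1$ with content $T(u)$.
4. Lower $s$ to 0.

Throughout these moves $g_0=\omega=0$, so $H=\{0\}$ and $F$ is nondecreasing. After finitely many rounds $\kappa(u_1)=0$. The last factor of $g$ now vanishes, and we can raise $\omega$ to 2. This $M$-path reaches the value 0.

*Suppose that $u^0\in\mathscr N$.* Assume that an $M$-path from $\theta^0$ reaches $\omega=1$, for the first time at $t_1$. Then $H=\{0\}$ at $t_1$, and hence at all earlier times. So on $[0,t_1)$ one of the last two factors of $g$ vanishes. In either case $g_0=0$.

It follows that $r_1$ is parked whenever $s<1$, that $r_2$ is parked whenever $s>0$, and that $e=0$ whenever $0<s<1$. Consider the statement "$u_1\in\mathscr N$" on the relatively open set of times where $s<1$, and the statement "$u_2\in\mathscr N$" on the one where $s>0$. Their truth values are locally constant by (α), and they agree on the overlap by (5.2). The two sets cover the interval $[0,t_1)$, so $u_1\in\mathscr N$ whenever $s<1$.

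At a time before $t_1$ with $0<\omega<1$, however, the last factor of $g$ must vanish. Then $s=0$ and $\kappa(u_1)=0$, a contradiction. Hence $\omega<1$, that is $\tilde f>1$, along every $M$-path from $\theta^0$.

An algorithm as in (ii) would therefore decide the halting problem. ■

## 6. COMPARISON OF THE RESULTS

The explicit regions can also miss stable paths in very small models.

**6.1. Example.** Take $f^1=\theta-x$, $f^2=x-2\theta$ and $I=[0,1]$. Then $F(\theta)=[\theta,2\theta]$, and $I$ is one stable component. We have $\mathscr P^=(0)=\{1,2\}$, while $\mathscr P^=(\theta)=\emptyset$ and $f^1(0,\theta)>0$ for $\theta>0$. Hence

$$M(0)=V(0)=Z(0)=R_4(0)=\{0\},$$

and none of these regions permits a move away from 0. The cells and links of Sections 2 and 3 miss no reachable input. ■

The table collects the complexity results.

| Models | Paths | Problem | Complexity |
|---|---|---|---|
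| Semialgebraic, $n+p$ fixed | stable | REACH, IMPROVE | polynomial time |
| Linear, bounded variables, $p=1$ | stable | REACH | coNP-complete |
| Linear, $p=2$ | stable | REACH, IMPROVE | PSPACE-complete |
| Semialgebraic | stable | REACH, IMPROVE | PSPACE-complete |
| One bi-convex model, $I$ unbounded | $M$, $V$ or $Z$ | IMPROVE | undecidable |

The model in Theorem 5.2 uses an unbounded input set and one constraint that is quadratic in $x$. We leave open whether the problem for $M$-paths is decidable for linear models.
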